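\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Short Proof of the Cost Guarantee for\\ Eigenvector-Based Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hierarchy obtained by repeatedly splitting $n$ points along the second eigenvector of their normalized similarity matrix. The main theorem of Doshi, Sajjalla, Choudhari, Bhatt and Dasgupta (2020) bounds its hierarchical clustering cost by $cn\log n\sqrt{\OPT}$, where $c\le\Delta_{\max}\sqrt{27/\Delta_{\min}}$ and $\Delta_{\max},\Delta_{\min}$ are the extreme weighted degrees. We give a short proof, with the smaller constant $c=4\sqrt{\Delta_{\max}}$, by adding up the weight cut along a single root-to-leaf path. The proof needs no induction, no balanced cut and no lower bound on degrees. One further use of Cauchy--Schwarz reduces $\log n$ to $O(\sqrt{\log n})$.
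\end{abstract}

\section{Introduction}

A hierarchy over a large collection of documents can be used to classify new items and to notice new kinds of content. Doshi et al.~\cite{doshi} build such hierarchies by recursive eigenvector splitting. Cheeger's inequality controls the quality of each split. Why should the tree as a whole be good? We give a short answer to this question.

The quality of a tree is measured by the cost function of S.~Dasgupta~\cite{dasgupta}, whose minimum we denote by $\OPT$. Theorem~2 of~\cite{doshi} states that the eigenvector tree $T$ on a set $V$ of $n$ points satisfies
\begin{equation}\label{eq:source}
\cost_V(T)\le c\,n\log n\,\sqrt{\OPT}\qquad\text{for some } c\le\Delta_{\max}\sqrt{27/\Delta_{\min}}.
\end{equation}
The argument given there extracts a balanced cut from the optimal tree, converts between sparsity, expansion and conductance, restricts the optimal tree to the two sides of the split, and closes an induction with an entropy inequality. It also leaves two points unaddressed. The induction uses the ratio $\Delta_{\max}/\sqrt{\Delta_{\min}}$ of the whole graph for induced subgraphs, where the ratio can be larger. In addition, the conversions drop constant factors.

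\subsection{Our contributions}

We prove~\eqref{eq:source} for every $n$ and every degree sequence (Theorem~\ref{thm:main}). The proof has three features.

(1) It replaces the steps listed above by one averaging argument and the integral of $1/x$. As in~\cite{doshi}, the spectral input is the classical Cheeger inequality. We reproduce its standard proof in the appendix, so no result has to be looked up.

(2) It works with conductance throughout. The minimum degree never enters, and the constant improves to $4\sqrt{\Delta_{\max}}$.

(3) It bounds the share of the cost borne by each point separately. A few more lines save a factor of order $\sqrt{\log n}$ (Theorem~\ref{thm:sqrt}) or allow approximate eigenvectors (Theorem~\ref{thm:approx}).

\section{Related Work}

Dasgupta~\cite{dasgupta} showed that recursing on $\alpha$-approximate sparsest cuts gives an $O(\alpha\log n)$-approximate tree, and the proof in~\cite{doshi} adapts his induction. Charikar and Chatziafratis~\cite{cc} and, independently, Cohen-Addad et al.~\cite{ckmm} improved the ratio to $O(\alpha)$. Szyfelbein and Dereniowski~\cite{sd} recently extended the method of~\cite{cc} to general demands. These analyses assume a multiplicative guarantee for each cut, rather than Cheeger's square-root guarantee. We know of no proof of~\eqref{eq:source} later than~\cite{doshi}.

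Our ingredients have close precedents. Manghiuc and Sun~\cite[Lemma~3.2]{ms} proved the inequality of our Lemma~\ref{lem:cond} for a whole graph, with $9/2$ in place of $4$, using a balanced cut. We prove it instead by the averaging argument of~\cite[Section~2.1]{cc}, applied to conductance. Two other devices also come from~\cite{cc}: charging a split to an interval as long as its smaller side, and writing $\OPT$ as a sum over levels.

Recursive spectral partitioning was analyzed for a different objective by Kannan, Vempala and Vetta~\cite{kvv}, who charge cuts to the volume of the smaller side. Cheng et al.~\cite{ckvw} used it to build trees from inner-product similarities. What we add is the accounting: one leaf at a time, with progress measured by the volume that remains inside the current cluster.

\section{Proposed Approach}

The input is a symmetric similarity matrix $C:V\times V\to[0,1]$. In~\cite{doshi} it is the Gram matrix of unit vectors, so $C_{ii}=1$ and degrees are positive in every induced subgraph. Algorithm~\ref{alg:ev} states the eigenvector rule. A \emph{sweep cut} of $f\in\mathbb R^S$ is a partition of $S$ into two nonempty sets $\{i:f_i\le s\}$ and $\{i:f_i>s\}$.

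\begin{algorithm}[h]
\caption{Eigenvector hierarchy}\label{alg:ev}
\begin{algorithmic}[1]
\Procedure{Build}{$S$}
\If{$|S|=1$} \Return a leaf \EndIf
\State $C_S\gets$ the restriction of $C$ to $S\times S$; \ $D\gets\mathrm{diag}(C_S\mathbf 1)$
\State $u\gets$ an eigenvector of $D^{-1/2}C_SD^{-1/2}$ for its second largest eigenvalue $\lambda_2$, with $u\perp D^{1/2}\mathbf 1$
\State $(A,B)\gets$ a sweep cut of $D^{-1/2}u$ of least conductance
\State \Return the tree with subtrees \Call{Build}{$A$} and \Call{Build}{$B$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

We read the rule as Theorem~2 of~\cite{doshi} and its proof require: degrees come from $C$, and the cut is the one to which Cheeger's inequality applies. (The pseudocode there is looser. It takes row sums of the data matrix and omits the rescaling of $u$.) Both that proof and ours use the rule only through Cheeger's guarantee, inequality~\eqref{eq:split} below.

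The plan is as follows. The optimal tree certifies that a cluster of volume $v$ has conductance $O(\Delta_{\max}\OPT/v^2)$. The split chosen by the algorithm therefore has conductance $O(\sqrt{\Delta_{\max}\OPT}/v)$. We integrate this bound as the volume decreases along a path.

\section{Theoretical Guarantees}

\subsection{Preliminaries}

For $X,Y\subseteq V$ let $C(X,Y)=\sum_{i\in X,\,j\in Y}C_{ij}$. Let $\Delta=\Delta_{\max}$ and $\Delta_{\min}$ be the largest and smallest row sums of $C$. Sums over $\{i,j\}$ range over unordered pairs of distinct points.

Inside a cluster $S$, the \emph{volume} of $X\subseteq S$ is $C(X,S)$, which is at most $\Delta|X|$. The total volume is $v(S)=C(S,S)$. The \emph{conductance} of a cut $(A,B)$ of $S$ is $C(A,B)/\min\{C(A,S),C(B,S)\}$, and $\gamma_S$ denotes the least conductance of a cut of $S$. With $D$ and $\lambda_2$ as in Algorithm~\ref{alg:ev}, call a nonzero $f\in\mathbb R^S$ \emph{centered} if $\sum_iD_{ii}f_i=0$, and put
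\[
R(f)=\frac{\sum_{\{i,j\}\subseteq S}C_{ij}(f_i-f_j)^2}{\sum_{i\in S}D_{ii}f_i^2}.
\]

\begin{theorem}[Cheeger's inequality; see~\cite{sj,chung} or the appendix]\label{thm:cheeger}
If $|S|\ge2$, then $1-\lambda_2\le2\gamma_S$, and every centered $f$ has a sweep cut of conductance at most $\sqrt{2R(f)}$.
\end{theorem}

When the algorithm splits $S$ into $(A,B)$, write $w(S)=C(A,B)$ for the weight cut and $a(S)=\min\{C(A,S),C(B,S)\}$ for the smaller volume. The vector $f=D^{-1/2}u$ is centered and has $R(f)=1-\lambda_2$, so
\begin{equation}\label{eq:split}
w(S)\le2\sqrt{\gamma_S}\;a(S).
\end{equation}

\subsubsection{Hierarchical Clustering Cost}

For a rooted tree $T$ with leaf set $V$, let $\ell_T(i,j)$ be the number of leaves below the lowest common ancestor of $i$ and $j$. The cost~\cite{dasgupta} is
\[
\cost_V(T)=\sum_{\{i,j\}}C_{ij}\,\ell_T(i,j).
\]
Fix a minimizer $T^*$ and let $\OPT=\cost_V(T^*)$. For the tree $T$ built by the algorithm, grouping pairs by the cluster $S$ whose split separates them gives
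\begin{equation}\label{eq:paths}
\cost_V(T)=\sum_S|S|\,w(S)=\sum_{i\in V}\ \sum_{S\ni i}w(S),
\end{equation}
where $S$ ranges over the non-singleton clusters of $T$.

\subsection{Using Eigenvectors}

We first bound the conductance of a cluster in terms of its volume.

\begin{lemma}\label{lem:cond}
If $S\subseteq V$ has volume $v=v(S)\ge2\Delta$, then $\gamma_S\le4\Delta\,\OPT/v^2$.
\end{lemma}

\begin{proof}
Let $t=v/(2\Delta)\ge1$, and let $W(t)$ be the total weight of the pairs with $\ell_{T^*}(i,j)>t$. Then $W(t)\le\OPT/t$. The maximal subtrees of $T^*$ with at most $t$ leaves induce a partition of $S$. Each part $X$ has volume at most $\Delta t=v/2$, so $\gamma_S\,C(X,S)\le C(X,S\setminus X)$. Points in different parts have $\ell_{T^*}(i,j)>t$, so summing over the parts gives
\begin{equation}\label{eq:level}
\gamma_S\,v\le2W(t)\le2\,\OPT/t=4\Delta\,\OPT/v.
\end{equation}
Dividing by $v$ proves the lemma.
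\end{proof}

\begin{theorem}\label{thm:main}
The tree $T$ built by Algorithm~\ref{alg:ev} satisfies
\[
\cost_V(T)\le4\sqrt{\Delta_{\max}}\;n\ln n\,\sqrt{\OPT}.
\]
Since $4\sqrt{\Delta_{\max}}\le\Delta_{\max}\sqrt{27/\Delta_{\min}}$, the bound~\eqref{eq:source} holds, with natural or binary logarithms.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n\ge2$ and put $\sigma=\sqrt{\Delta\,\OPT}$. Take a root-to-leaf path $V=S_0\supset S_1\supset\cdots$ in $T$, and write $v_k,a_k,w_k$ for $v(S_k),a(S_k),w(S_k)$. By~\eqref{eq:paths} it suffices to show that $\sum_kw_k\le4\sigma\ln n$.

For a split with $v_k>4\Delta$, inequality~\eqref{eq:split} and Lemma~\ref{lem:cond} give
\begin{equation}\label{eq:step}
w_k\le4\sigma\,\frac{a_k}{v_k}\le4\sigma\int_{v_k-a_k}^{v_k}\frac{dx}{x}.
\end{equation}
The intervals $(v_k-a_k,v_k]$ are disjoint, because $v_{k+1}\le C(S_{k+1},S_k)\le v_k-a_k$. They lie in $[2\Delta,n\Delta]$, because $a_k\le v_k/2$ and $v_k\le n\Delta$. These splits therefore cut total weight at most $4\sigma\ln(n/2)$.

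The remaining splits, if any, cut disjoint sets of pairs inside one cluster of volume at most $4\Delta$. Their total weight is thus at most $2\Delta$. It is also at most $\OPT/2$, since every pair has $\ell_{T^*}(i,j)\ge2$. So it is at most the geometric mean of these two bounds, which is $\sigma$.

Altogether $\sum_kw_k\le4\sigma\ln(n/2)+\sigma\le4\sigma\ln n$.
\end{proof}

\paragraph{Intuition behind the bound.}
The factor $n$ counts the paths. Along a path, reducing the volume by a constant factor costs $O(\sigma)$, and there are $O(\log n)$ such scales between $n\Delta$ and $\Delta$. An unbalanced split makes little progress, but it cuts proportionally little weight. A fall in the degrees only lowers the volume further, which explains why $\Delta_{\min}$ plays no role.

\subsubsection{A Smaller Logarithmic Factor}

The proof of~\eqref{eq:source} is now complete. It used the estimate $W(t)\le\OPT/t$ at every scale, and this estimate cannot be tight at all scales at once.

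\begin{theorem}\label{thm:sqrt}
For $n\ge2$, the same tree satisfies $\cost_V(T)\le n\bigl(1+4\sqrt{\ln(n/2)}\bigr)\sqrt{\Delta_{\max}\OPT}$.
\end{theorem}

\begin{proof}
Define $W(t)$ as before for all $t\ge0$, and let $F(x)=W(x/(2\Delta))$. This function is nonincreasing, and
\[
\int_0^\infty F(x)\,dx=2\Delta\sum_{\{i,j\}}C_{ij}\,\ell_{T^*}(i,j)=2\sigma^2.
\]
If $v_k>4\Delta$, then~\eqref{eq:split} and the first inequality of~\eqref{eq:level} give $w_k\le a_k\sqrt{8F(v_k)/v_k}$. Since $F(x)/x$ is nonincreasing, the same disjoint intervals and Cauchy--Schwarz give
\[
\sum_{k:\,v_k>4\Delta}w_k\le\int_{2\Delta}^{n\Delta}\sqrt{\frac{8F(x)}{x}}\,dx\le\sqrt{16\sigma^2\ln(n/2)}.
\]
The other splits on the path contribute at most $\sigma$, as before. Now apply~\eqref{eq:paths}.
\end{proof}

When all similarities equal $1$, we have $\Delta=n$ and every binary tree costs $(n^3-n)/3$~\cite[Theorem~3]{dasgupta}. On this instance Theorem~\ref{thm:sqrt} is within a factor $O(\sqrt{\log n})$ of the true cost.

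\subsection{Using Approximate Eigenvectors}

The argument also gives a bound of the form stated in Theorem~5 of~\cite{doshi}, with the additive term expressed through the error in the Rayleigh quotient.

\begin{theorem}\label{thm:approx}
Let $\eta\ge0$. Suppose that each cluster is split by the best sweep cut of a centered vector $f$ with $R(f)\le1-\lambda_2+\eta$. Then, with $\epsilon=\eta n^2\Delta_{\max}/8$, the resulting tree satisfies
\[
\cost_V(T)\le4\sqrt{\Delta_{\max}}\;n\ln n\,\sqrt{\OPT+\epsilon}.
\]
\end{theorem}

\begin{proof}
Let $S$ have volume $v$ with $4\Delta<v\le n\Delta$. By Theorem~\ref{thm:cheeger} and Lemma~\ref{lem:cond}, its split has conductance at most
\[
\sqrt{4\gamma_S+2\eta}\le4\sqrt{\Delta(\OPT+\epsilon)}\,/\,v.
\]
So~\eqref{eq:step} holds with $\sigma=\sqrt{\Delta(\OPT+\epsilon)}$, and the rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

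\section{Conclusion}

The cost guarantee for eigenvector hierarchies follows from Cheeger's inequality, an average over small subtrees of the optimal tree, and an integral along each path. This route also removes the minimum degree from the bound. We leave open whether the factor $\sqrt{\log n}$ in Theorem~\ref{thm:sqrt} is necessary.

\appendix
\section{The Standard Proof of Cheeger's Inequality}

This is the textbook argument, written out for weighted graphs with self-loops. The numerator of $R(f)$ is $E(f)=f^t(D-C_S)f$, which is nonnegative and vanishes on constants. By the variational principle, $1-\lambda_2$ is therefore the minimum of $R$ over centered vectors. Let $X$ be the side of smaller volume in a cut of conductance $\gamma_S$, and let $p=C(X,S)/v(S)\le1/2$. The centered vector $\mathbf 1_X-p\mathbf 1$ has $R=\gamma_S/(1-p)\le2\gamma_S$. This proves the first claim.

Now let $f$ be centered, and let $\beta$ be the least conductance of its sweep cuts. Choose $\mu$ so that $\{f>\mu\}$ and $\{f<\mu\}$ both have volume at most $v(S)/2$. Put $g_i=f_i-\mu$, $h_i=g_i|g_i|$ and $N=\sum_iD_{ii}g_i^2$. Since $f$ is centered, $N\ge\sum_iD_{ii}f_i^2$.

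Each of the sets $\{h>s\}$ for $s>0$ and $\{h\le s\}$ for $s<0$ is either empty or a side of smaller volume in a sweep cut of $f$. The weight joining it to the rest of $S$ is thus at least $\beta$ times its volume. Integrating over $s$ gives the first inequality in
\[
\beta N\le\sum_{\{i,j\}\subseteq S}C_{ij}|h_i-h_j|\le\sum_{\{i,j\}\subseteq S}C_{ij}|g_i-g_j|\,(|g_i|+|g_j|)\le\sqrt{E(f)\cdot2N}.
\]
The last one follows from Cauchy--Schwarz and $(|g_i|+|g_j|)^2\le2g_i^2+2g_j^2$. Hence $\beta\le\sqrt{2E(f)/N}\le\sqrt{2R(f)}$. \qed

\end{document}
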